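# Stranded Chains: Lower Bounds for Score Climbing with the Parallel State Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

Score climbing minimizes the inclusive Kullback-Leibler (KL) divergence with Markov chains that draw their proposals from the current approximation. Running $N$ chains for one step per iteration has been argued to be better overall than running one chain for $N$ steps. We prove that it can be superpolynomially slower, even on a quadratic objective.

We study the unit-variance Gaussian location family and one-dimensional log-concave targets whose log-density is Lipschitz with curvature at most one. The mode lies at a large distance $a$ from the initialization, and the step sizes lie in $[0,1]$. For large $N$, the single chain with a constant step size needs $O(a)$ iterations. The parallel chains need $\exp(\Omega(\log^2\min\{a,N\}))$ iterations to halve the excess KL, however the steps are tuned. For $N\ge a^9$, this order is attained. In that regime, steps bounded below by $\gamma/t$ for a fixed $\gamma>0$ need $\exp((1-o(1))D)$ iterations to remove almost all of the initial excess KL $D$, and this exponent is sharp.

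## 1 INTRODUCTION

Bayesian inference asks for expectations under a posterior $\pi$ that is known up to a constant. Variational inference (VI) replaces $\pi$ with a nearby member $q_\lambda$ of a tractable family. When nearness is measured by $D_{\mathrm{KL}}(\pi\parallel q_\lambda)$, the descent direction is the posterior mean of the score $\nabla_\lambda\log q_\lambda$. Score climbing [Naesseth et al., 2020, Ou and Song, 2020] estimates this mean with persistent Markov chains that propose from $q_\lambda$.

A budget of $N$ independent Metropolis-Hastings (IMH) transitions per iteration can be spent in different ways. The *sequential state estimator* advances one chain $N$ times. The *parallel state estimator* advances $N$ chains once each. The latter was introduced by Anonymous [2022], which we call the source paper.

The source paper bounds the variance and bias of a single iteration. It then argues that low variance speeds up the optimizer, which in turn removes the bias. Kim et al. [2022] give convergence bounds when the importance weights and scores are bounded. It is natural to hope for a guarantee without these assumptions that makes the parallel estimator competitive with the sequential one.

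We show that no such guarantee holds, even with a polynomial loss in $N$. As the proposal moves toward the target, some chains fall into its tail, acquire huge weights, and stop accepting. A lone chain in this position controls the whole gradient, so the proposal comes back for it. A minority among $N$ chains cannot bring the proposal back, but it can stall the advance.

- ➤ In our one-dimensional setting, the average of the parallel chains tracks a noiseless flow for exponentially many iterations, with no mixing assumption (**Section 3.2**).
- ➤ Every step-size rule with values in $[0,1]$ obeys a lower bound that is superpolynomial in $\min\{a,N\}$. Its order is attained when $N\ge a^9$ (**Section 3.3**).
- ➤ For steps of at least $\gamma/t$ and $N\ge a^9$, the convergence time is exponential in the initial KL, and we determine the exponent (**Section 3.4**).
- ➤ With a constant step and large $N$, the sequential estimator solves the same problems in $O(a)$ iterations (**Section 3.5**).

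## 2 BACKGROUND

**Targets and Variational Family** We take $q_\lambda=\mathcal N(\lambda,1)$, whose score is $z-\lambda$. The following assumption holds throughout.

**Assumption 1.** *The target density is $\pi(z)=e^{-V(z-a)}$ with $a\ge1$. The function $V\in C^2(\mathbb R)$ is fixed and satisfies $V'(0)=0$, $0\le V''\le1$, and $|V'|\le L$ for some $L\ge1$.*

The logistic distribution, with $V(z)=2\log(2\cosh(z/2))$, is an example. The optimal parameter is $\lambda^*=\mathbb E_\pi z=a+O(1)$. The excess KL and its initial value are
$$\mathcal E(\lambda)=\tfrac12(\lambda-\lambda^*)^2,\qquad D=\mathcal E(0)=\tfrac12a^2+O(a).$$

**Score Climbing** Write $r=q_\lambda/\pi$. The IMH kernel $K_\lambda$ proposes $Y\sim q_\lambda$ and moves from $z$ to $Y$ with probability $\min\{1,r(z)/r(Y)\}$. We start at $\lambda_0=0$, draw the initial states independently from $q_0$, and update
$$\lambda_t=\lambda_{t-1}+\gamma_t(\bar z_t-\lambda_{t-1}).$$
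For the parallel estimator, $\bar z_t$ averages $N$ chains after one transition of $K_{\lambda_{t-1}}$ each. For the sequential estimator, it averages the next $N$ states of one chain.

A *step-size rule* chooses $\gamma_t\in[0,1]$. It may use $\pi$, $N$, and the entire history up to and including $\bar z_t$. With exact gradients, one step of size $1$ would reach the optimum.

**Notation** The distribution functions of $\pi$ and $q_0$ are $\Pi$ and $\Phi$. We put
$$A=\min\{a,N^{1/9}\},\qquad H=\inf\{t:\mathcal E(\lambda_t)\le D/2\}.$$
Positive constants $c,C$ may change between occurrences. They, and the meaning of "large", depend only on $V$ and on any fixed $\gamma,\varepsilon$ in the statement.

## 3 CONVERGENCE TIMES OF THE SCORE ESTIMATORS

### 3.1 MOTIVATION AND OVERVIEW

The following picture is informal. The proofs are in Appendix A.

❶ In $t$ iterations, a Gaussian proposal refreshes the chains within distance about $R=\sqrt{2\log t}$ of its mean.

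❷ The target varies by a factor of only $e^{O(R)}$ across this window. Hence a fraction $f\ge e^{-O(R)}$ of the chains sits near its rear edge.

❸ When the window advances, these chains are stranded. They pull backward on $\lambda$ with force about $f\lambda$, while the others pull forward with force at most about $R$.

❹ Progress stalls at $\lambda\approx R/f$.

Gradient noise is not the obstacle. By (2) below, one transition from distance $u$ has variance at most $2+Cu^2e^{-(u-2L)^2/2}\le C$. The parallel gradient therefore has conditional variance $O(1/N)$ at every iteration.

### 3.2 TRACKING THE PARALLEL CHAINS

The chains are dependent because they share $\lambda_t$, and we must control them over very long horizons. We do this through the action of the kernel on distribution functions.

**Lemma 1.** *A transition of $K_\lambda$ can be generated by drawing a bounded open interval $I=(I_-,I_+)$, independently of the state, from a nested family determined by $\lambda$. A state in $I$ is resampled from $\pi(\cdot\mid I)$, and any other state stays put.*

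*Consequently, $K_\lambda$ maps a distribution function $F$ to*
$$P_\lambda F(y)=\mathbb E\Big[F(y)\mathbf 1_{y\notin I}+\big\{(1-\theta)F(I_-)+\theta F(I_+)\big\}\mathbf 1_{y\in I}\Big],\qquad \theta=\frac{\Pi(y)-\Pi(I_-)}{\Pi(I_+)-\Pi(I_-)}.\tag{1}$$
*The operator $P_\lambda$ is linear and positive, and it fixes $1$ and $\Pi$. With $u=|y-\lambda|$, the acceptance probability $\alpha_\lambda(y)=\mathbb P(y\in I)$ satisfies*
$$c\,e^{-u^2/2}\le\alpha_\lambda(y)\le C\,e^{-(u-2L)^2/2}.\tag{2}$$

*Proof.* See Appendix A.1.

Given the realized parameters, define the *reference flow*
$$\mu_t=q_0K_{\lambda_0}\cdots K_{\lambda_{t-1}},$$
with distribution function $F_t$ and mean $m_t$. This is a pathwise definition. We do not assume that $\mu_t$ is the conditional law of a chain.

**Proposition 1.** *Run the parallel chains with any adapted sequence $\lambda_t$ starting at $0$. Let $\tau=\inf\{t:|\lambda_t|>2A\}$ and $T=\lfloor e^{A^2}\rfloor$. For large $A$, with probability at least $1-e^{-A^2}$,*
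$$|\bar z_t-m_t|\le1\qquad\text{for all }t\le\min\{\tau,T\}.$$

*Proof.* See Appendix A.2.

### 3.3 ARBITRARY STEP SIZES

**Theorem 1.** *Use the parallel state estimator under Assumption 1, with $A$ large. Each statement below holds with probability at least $1-e^{-A^2}$.*

*(i) For any given step-size rule,*
$$\lambda_t\le\exp\big(C\sqrt{\log(t+2)}\big)\qquad\text{for all }t\le\exp(c\log^2A),$$
*and $H>\exp(c\log^2A)$.*

*(ii) If $N\ge a^9$, an explicit step-size rule reaches $\mathcal E(\lambda_t)\le C$ within $\exp(C\log^2a)$ iterations.*

*Proof.* See Appendix A.4.

Part (i) covers burn-in periods, arbitrarily small steps, and rules that know the target. For $N\ge a^9$, the best possible halving time is therefore $\exp(\Theta(\log^2a))$.

### 3.4 STANDARD STEP SIZES

The rule in Theorem 1(ii) waits a superpolynomial time between updates. Constant steps and the schedules $\gamma t^{-p}$ with $0<p\le1$ do much worse, because they strand a constant fraction of the mass.

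**Theorem 2.** *Fix $\gamma\in(0,1]$ and $\varepsilon\in(0,1)$. Use the parallel state estimator under Assumption 1, with any rule satisfying $\gamma/t\le\gamma_t\le1$. For large $A$, the following hold with probability at least $1-e^{-A^2}$.*

*(i) For $2\le t\le e^{cA^2}$,*
$$\sqrt{2\log t}-C\le\lambda_t\le C\sqrt{\log t},$$
*and $H>e^{cA^2}$.*

*(ii) If $N\ge a^9$, then $\mathcal E(\lambda_t)\ge cD$ for every $t\le e^{(1-\varepsilon)D}$, whereas $\mathcal E(\lambda_t)\le\varepsilon D$ at $t=\lceil e^D\rceil$.*

*Proof.* See Appendix A.5.

Importance sampling from the initial proposal needs $e^{(1+o(1))D}$ draws [Chatterjee and Diaconis, 2018]. To leading exponential order, *each* parallel chain thus uses as many proposals as a method that never adapts.

### 3.5 THE SEQUENTIAL STATE ESTIMATOR

**Theorem 3.** *Fix $\gamma\in(0,1]$ and $\varepsilon>0$. Use the sequential state estimator under Assumption 1, with $\gamma_t=\gamma$. As $\min\{a,N\}\to\infty$,*
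$$\sup_{n\ge a}\ \frac1n\sum_{t=1}^n\mathbb P\big(\mathcal E(\lambda_t)>\varepsilon\big)\longrightarrow0.$$

*Proof.* See Appendix A.6.

For example, give both estimators the same constant step and $N=\lceil a^9\rceil$. The sequential estimator is accurate during almost all of its first $a$ iterations. The parallel estimator has not halved its excess KL after $e^{ca^2}$ iterations.

## 4 RELATED WORKS

**Score Climbing** The closest results are those of the source paper and Kim et al. [2022]. Our theorems do not contradict their formal bounds, which concern a single iteration or assume bounded weights and scores. They rule out the general step from lower gradient variance to faster convergence. Geffner and Domke [2021] and Dhaka et al. [2021] document failures of importance-weighted VI in high dimension, whereas the failure here occurs in dimension one.

**Slow Independence Samplers** Unbounded weights preclude geometric ergodicity of IMH [Mengersen and Tweedie, 1996], and Deligiannidis et al. [2024] study its rates for a fixed proposal. Brown and Rosenthal [2024] give lower bounds for adaptive chains that hold over all adaptation strategies. These works do not compare the two ways of spending a budget. Outlier chains are a known practical problem for population samplers [Vrugt et al., 2009], but we know of no earlier lower bound of the present kind.

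**Tools** The interval representation is a probabilistic form of the IMH structure found by Liu [1996] and Smith and Tierney [1996]. The operator $P_\lambda$ is a dual kernel in the sense of Siegmund [1976]. Our contribution is to use this dual for the finite-$N$ estimate in Proposition 1 and for the convergence times.

## 5 DISCUSSIONS

With unbounded weights, a chain's influence on its own proposal can be what frees it. Averaging over parallel chains lowers the gradient variance but dilutes this influence. In our setting, the resulting delay can exceed every polynomial in $N$.

The results concern a fixed proposal variance and plain gradient steps of size at most one. They do not cover learned variances, momentum, Adam, or heavy-tailed defensive proposals. They are also asymptotic, so they make no claim at the budget $N=10$ used in the source paper's experiments. We have not optimized the exponent $9$.

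## A PROOFS

### A.1 THE TARGET AND THE KERNEL

Put $c_0=\pi(a)=e^{-V(0)}$. For a log-concave density, $\pi/\Pi$ is nonincreasing and $\pi/(1-\Pi)$ is nondecreasing [Bagnoli and Bergstrom, 2005]. Together with $\pi(z)\ge\pi(y)e^{-L|z-y|}$, this gives
$$\pi\le L\min\{\Pi,1-\Pi\},\qquad \pi\ge c_0\Pi\ \text{ on }(-\infty,a],\qquad \pi\ge c_0(1-\Pi)\ \text{ on }[a,\infty).\tag{3}$$
In particular,
$$\Pi(y)/\Pi(b)\le e^{-c_0(b-y)}\qquad(y\le b\le a),\tag{4}$$
and a mirrored bound holds to the right of $a$.

Let $I$ be an interval, and let $\zeta$ be the point of its closure nearest to $a$. Then
$$\mathbb E_\pi\big[\,|z-\zeta|\ \big|\ z\in I\,\big]\le1/c_0.\tag{5}$$
Indeed, if $I$ lies to the left of $a$, extending it to $(-\infty,\zeta)$ increases this expectation, and (4) applies. The right side is symmetric. An interval containing $a$ is split at $a$.

*Proof of **Lemma 1**.* Draw $Y\sim q_\lambda$ and an independent uniform $U$. Set $W=Ur(Y)$ and $I=\{r>W\}$. The proposal is accepted exactly when the current state lies in $I$.

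Since $V''\le1$, the function $\log r$ is concave. It tends to $-\infty$ in both directions, so its superlevel sets are nested bounded intervals. The joint density of $(Y,W)$ is $\pi(y)\mathbf 1_{0<w<r(y)}$. Hence $Y\sim\pi(\cdot\mid I)$ given $I$.

Because $W$ has a density, $I_+$ is almost surely a continuity point of any given $F$. Formula (1) and the properties of $P_\lambda$ follow.

Finally,
$$\alpha_\lambda(y)=\int\pi(z)\min\{r(z),r(y)\}\,dz=\int\min\Big\{q_\lambda(z),\,q_\lambda(y)\frac{\pi(z)}{\pi(y)}\Big\}\,dz.\tag{6}$$
On the unit interval extending from $y$ in the direction of $\lambda$, the integrand is at least $e^{-L}q_\lambda(y)$. This gives the lower bound in (2). Splitting the integral at $|z-\lambda|=u$ gives $\alpha_\lambda(y)\le e^{-u^2/2}(1+e^{2Lu}/L)$, and hence the upper bound. □

We will also use the following consequences of nesting and (6):
$$\mathbb P(I\supseteq[y,y'])=\min\{\alpha_\lambda(y),\alpha_\lambda(y')\},\qquad \alpha_\lambda(y')\ge\alpha_\lambda(y)\min\{1,r(y')/r(y)\}.\tag{7}$$
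Since $\mu K_\lambda\le\mu+q_\lambda$ as measures,
$$\mu_t\le q_0+\sum_{k<t}q_{\lambda_k}.\tag{8}$$

### A.2 PROOF OF PROPOSITION 1

**A Barrier Function** We construct a $1$-Lipschitz function $S:\mathbb R\to[0,1]$ such that, with $\kappa=c/A^2$,
$$S(y)-P_\lambda S(y)\ge\kappa\,\alpha_\lambda(y)\qquad(|y|\le5A,\ |\lambda|\le2A).\tag{9}$$
Let $p_\pm=\Pi(\pm(5A+1))$ and
$$\Gamma(p)=\log\big(\min\{p,p_+\}+p_-\big)+\log\big(\min\{1-p,1-p_-\}+1-p_+\big).$$
This function is concave on $[0,1]$. By (3), $\Gamma\circ\Pi$ is $2L$-Lipschitz and has oscillation at most $CA$. For $|z|<5A+1$,
$$-\Gamma''(\Pi(z))\ge\frac1{4\min\{\Pi(z),1-\Pi(z)\}^2}\ge\frac{c_0^2}{4\pi(z)^2}.$$

Let $J=[y_-,y_+]$ extend from $y$ by $1$ in the direction of $\lambda$ and by $1/A$ in the other direction. At the first endpoint, $r\ge e^{-1/2-L}r(y)$. At the second, $r\ge c\,r(y)$ because $|(\log r)'|\le CA$ on $J$. Thus (7) gives $\mathbb P(I\supseteq J)\ge c\,\alpha_\lambda(y)$.

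Applied to $\Gamma\circ\Pi$, formula (1) replaces $\Gamma$ by a chord, which never increases it. When $I\supseteq J$, the decrease at $y$ is at least that for the chord over $J$. This is at least
$$\tfrac12\inf_{z\in(y_-,y_+)}\{-\Gamma''(\Pi(z))\}\,\big(\Pi(y)-\Pi(y_-)\big)\big(\Pi(y_+)-\Pi(y)\big)\ge c/A,$$
since $\pi$ varies by a bounded factor on $J$. Shifting $\Gamma\circ\Pi$ and dividing by $CA$ proves (9).

**Stopping** Let $\widehat F_t$ be the empirical distribution function of the chains. Put
$$G_t=\widehat F_t-F_t,\qquad \eta=\frac1{40A},\qquad \delta=\frac{\eta\kappa}4,\qquad X_t^\pm=\pm G_t-\eta S.$$
Then $N\delta^2\ge cA^3$.

Let $\xi_s^i$ be the standard normal variables that generate the initial states and the proposals, and set
$$B_t=\frac1N\sum_{s\le t}\sum_{i\le N}|\xi_s^i|\,\mathbf 1_{|\xi_s^i|>3A}.$$
We have $\mathbb EB_T\le e^{-3A^2}$, so $B_T\le e^{-A^2}$ except with probability $e^{-2A^2}$.

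Suppose $t\le\min\{\tau,T\}$ and $B_t\le e^{-A^2}$. The empirical measure then has mass at most $e^{-A^2}$ outside $[-5A,5A]$, and the same bound holds for its integral of $(|z|-5A)^+$. By (8), both bounds also hold for $\mu_t$.

Take a grid of $[-5A,5A]$, including its endpoints, with spacing at most $e^{-2A^2}$ and at most $11Ae^{2A^2}$ points. By (8), $F_t$ is $(T+1)$-Lipschitz. Since $\widehat F_t$ is monotone, the tail bounds give, for such $t$,
$$X_t^\pm\le2\delta\text{ on the grid}\quad\Longrightarrow\quad X_t^\pm\le3\delta\text{ on }\mathbb R.\tag{10}$$
Let $\sigma$ be the first time that $|\lambda_t|>2A$, or $B_t>e^{-A^2}$, or one of $X_t^\pm$ exceeds $2\delta$ on the grid.

**Exponential Moments** Fix a sign and a grid point $y$. Condition on the history at a time $t<\min\{\sigma,T\}$, and write $P=P_{\lambda_t}$ and $\alpha=\alpha_{\lambda_t}(y)$. The conditional mean of $G_{t+1}$ is $PG_t$. By (9) and (10),
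$$\mathbb E_tX_{t+1}(y)=PX_t(y)-\eta(S-PS)(y)\le(1-\alpha)X_t(y)+3\delta\alpha-4\delta\alpha.$$

A chain crosses $y$ only if its interval contains $y$. Hence $N(X_{t+1}(y)-\mathbb E_tX_{t+1}(y))$ is a sum of $N$ conditionally independent centered variables, each bounded by $1$ and of variance at most $\alpha$. Using $e^x\le1+x+x^2$ for $|x|\le1$,
$$\mathbb E_t\,e^{N\delta X_{t+1}(y)}\le e^{N\delta(1-\alpha)X_t(y)-N\delta^2\alpha+N\delta^2\alpha}\le1+e^{N\delta X_t(y)}.$$
The drift and the noise carry the same factor $\alpha$, so no lower bound on the acceptance rate is needed.

Hoeffding's lemma gives $\mathbb Ee^{N\delta X_0(y)}\le e^{N\delta^2/8}$. By induction,
$$\mathbb E\big[e^{N\delta X_t(y)}\mathbf 1_{t\le\sigma}\big]\le t+e^{N\delta^2/8}.$$
Markov's inequality now yields
$$\mathbb P\big(X_t(y)>2\delta,\ t\le\sigma\big)\le(t+1)e^{-N\delta^2}.$$
Summed over signs, grid points, and $t\le T$, these probabilities total at most $e^{CA^2-cA^3}$.

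Therefore, with probability at least $1-e^{-A^2}$, the tail and grid conditions hold through time $\min\{\tau,T\}$. On this event, $|G_t|\le\eta+3\delta\le2\eta$, and
$$|\bar z_t-m_t|\le\int|G_t|\le20A\eta+2e^{-A^2}\le1.\qquad\square$$

### A.3 PROPERTIES OF THE REFERENCE FLOW

By Lemma 1, any inequality on $\mathbb R$ between $F_t$ and an affine function of $\Pi$ persists at all later times.

**Lemma 2.** *The following hold for every parameter sequence.*

*(a) $F_t(y)\le Ce^{c_0y}$ for $y\le0$, and $\int_a^\infty(1-F_t)\le C$. Consequently, $m_t=\int_0^a(1-F_t)+O(1)$.*

*(b) $m_t\ge m_s-C$ whenever $s\le t$.*

*(c) Let $y_0<b$ and $0\le b\le a$. Suppose $F_k(y_0)\le\beta$ for all $k\ge s$. If both $y_0$ and $b$ lie within distance $u$ of $\lambda_k$ for $n$ indices $k\in[s,t)$, then*
$$F_t\le\beta'+\Pi/\Pi(b),\qquad m_t\ge(1-\beta')b-C,\qquad\text{where }\beta'=\beta+\exp(-cne^{-u^2/2}).$$

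*Proof.* (a) The Lipschitz bound gives $q_0\le e^{L^2/2}\pi/\pi(0)$. Hence $F_t\le C\Pi/\pi(0)$, and (3) and (4) give the left tail.

Next, $1-\Phi\le C(1-\Pi)$ on $\mathbb R$. For $y\le a$, this holds because $1-\Pi(a)$ is a positive constant. For $y>a$, compare $1-\Phi(y)\le e^{-(y-a)^2/2}$ with $1-\Pi(y)\ge c_0e^{-L(y-a)}/L$. The inequality persists and gives the right tail.

(b) A point mass at $z$ has distribution function at most $\Pi/\Pi(\min\{z,a\})$. This bound persists, so by (4) every later mean is at least $\min\{z,a\}-1/c_0$. Integrate over $z\sim\mu_s$ and use (a).

(c) Put $E_k=F_k-\beta-\Pi/\Pi(b)$. Then $E_{k+1}=P_{\lambda_k}E_k$ and $E_k\le1$. For $k\ge s$, we also have $E_k\le0$ outside $(y_0,b)$.

If $I\supseteq[y_0,b]$, both endpoints of $I$ lie where $E_k\le0$. Thus (1) and (7) give
$$\sup E_{k+1}^+\le\big(1-\min\{\alpha_{\lambda_k}(y_0),\alpha_{\lambda_k}(b)\}\big)\sup E_k^+.$$
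The bound on $F_t$ follows from (2). Integrating it over $[0,b]$ and using (4) and (a) bounds $m_t$. □

Through Appendix A.5, we work on the event of Proposition 1 and write $t^*=\min\{\tau,T\}$. All arguments on this event are deterministic.

**Lemma 3.** *For any step-size rule and $s\le t\le t^*$,*
$$-C_1\le\lambda_t\le a+C_1,\qquad \lambda_t\ge\lambda_s-C_1.\tag{11}$$
*In particular, $t^*=T$ if $A=a$ is large. Moreover, if $F_k(1)\ge f>0$ for all $k\le t$, then*
$$\lambda_t\le\frac{C\sqrt{\log(t+2)}}f\qquad\text{and}\qquad\lambda_t\le(1-f)a+C.\tag{12}$$

*Proof.* Each $\lambda_s$ is a convex combination of $0,\bar z_1,\dots,\bar z_s$. Lemma 2(a) gives the range in (11). Lemma 2(a,b) gives $\bar z_k\ge\lambda_s-C_1$ for $k\ge s$, and hence the second bound.

For (12), let $\Lambda=\max_{k\le t}\lambda_k$ and $\rho=\sqrt{2\log(t+2)}$. By (8), $1-F_k(y)\le(t+1)(1-\Phi(y-\Lambda))$. Therefore
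$$m_k\le\int_0^\infty(1-F_k)\le1+(1-f)(\Lambda+\rho)+1.$$
It follows that $\Lambda\le(1-f)\Lambda+\rho+3$, which is the first bound. The second follows from Lemma 2(a). □

### A.4 PROOF OF THEOREM 1

**Part (i)** Fix $t\le t^*$. Let $R=\sqrt{2\log(t+2)}+C_2$ with $C_2$ large, and let $b=3R$. Let $s$ be the first index with $\lambda_s\ge R$, or $s=t$ if there is none before $t$.

We first show that some mass remains behind up to time $s$. Put
$$E_k=F_k-\frac{\Pi-\Pi(0)}{2\Pi(b)},\qquad e_k=\sup_{y\le b}\big(-E_k(y)\big)^+.$$
Since $F_0(0)=1/2$, we have $e_0=0$.

For $y\le b$, formula (1) evaluates $E_k$ beyond $b$ only if $b\in I$. That term is bounded below by
$$\theta E_k(I_+)\ge-\frac{\theta\,\Pi(I_+)}{2\Pi(b)}\ge-\frac12,$$
because $\theta\,\Pi(I_+)\le\Pi(y)\le\Pi(b)$. Hence $e_{k+1}\le e_k+\alpha_{\lambda_k}(b)$.

For $k<s$, we have $b-\lambda_k\ge2R$, so (2) gives $\alpha_{\lambda_k}(b)\le Ce^{-3R^2/2}$. As $t\le e^{R^2/2}$, it follows that $e_k\le Ce^{-R^2}$ for $k\le s$.

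By (3), $\Pi(1)-\Pi(0)\ge c_0\Pi(0)$ and $\Pi(b)\le e^{Lb}\Pi(0)$. Thus, for $k\le s$,
$$F_k(1)\ge\tfrac12c_0e^{-3LR}-Ce^{-R^2}\ge2f,\qquad f=\tfrac18c_0e^{-3LR}.$$

This mass is then stranded. For $s\le k<t$, (11) gives $\lambda_k\ge R-C_1$. By (2) and the choice of $C_2$, every state $z\le1$ accepts with probability at most $1/(2(t+2))$. At least half of the mass in $(-\infty,1]$ at time $s$ therefore stays put until time $t$.

Thus $F_k(1)\ge f$ for all $k\le t$, and (12) gives $\lambda_t\le\exp(C\sqrt{\log(t+2)})$. For $t\le\exp(c\log^2A)$ with $c$ small, this is at most $A/4$. Neither $\tau$ nor $H$ can occur in this range.

**Part (ii)** Here $t^*=T$. Let $R=C_3\log a$ with $C_3$ large, and let $n=\lceil e^{R^2}\rceil$. Set $\gamma_t=0$ unless $n$ divides $t$. At multiples of $n$, set
$$\gamma_t=\min\{1,\ 1/|\bar z_t-\lambda_{t-1}|\}.$$

Write $b_j=\min\{j+R,a\}$. We show by induction, for $0\le j\le a-C$, that $\lambda_k=j$ on the block $jn\le k<(j+1)n$, and that
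$$F_t\le(j+1)a^{-2}+\Pi/\Pi(b_j)\qquad\text{for }t\ge(j+1)n.\tag{13}$$

For all $k\ge jn$, we have $F_k(j-R)\le ja^{-2}+Ce^{-c_0R}$. This follows from Lemma 2(a) if $j=0$, and from (4) and the previous case of (13) otherwise.

Apply Lemma 2(c) with $y_0=j-R$, $b=b_j$, and $u=R$. It gives (13), and also $\bar z_{(j+1)n}\ge b_j-C\ge j+1$. The next update therefore moves the parameter to exactly $j+1$.

The parameter thus comes within a constant of $\lambda^*$ in at most $an\le\exp(C\log^2a)\le T$ iterations. □

### A.5 PROOF OF THEOREM 2

Put $\epsilon=\varepsilon/4$. We show that the proposal must advance, and then that it advances too quickly to release the rear chains.

**Forced Progress** We claim that
$$\lambda_t\ge\min\big\{\sqrt{2\log(t+1)}-C_4,\ (1-\epsilon)a\big\}\qquad(t\le t^*).\tag{14}$$
If $\bar z_k\ge M\ge0$ for $s<k\le s'$, then (11) and $\gamma_k\ge\gamma/k$ give
$$\lambda_{s'}\ge M-(M+C_1)\Big(\frac{s+1}{s'+1}\Big)^\gamma.\tag{15}$$
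Let $\beta=\epsilon/16$. By Lemma 2(a), there is a constant $x>0$ with $F_k(-x)\le\beta$ for all $k$.

Suppose $\lambda_t<h$, where $h_0\le h\le(1-\epsilon)a$ and $h_0$ is a large constant. By (11), $\lambda_k\in[-C_1,h+C_1]$ for all $k\le t$. Set $u=h+C_1+x$. Choose $n=\lceil Ce^{u^2/2}\rceil$ so that $\beta'\le2\beta$ in Lemma 2(c). All indices in the next two steps are at most $t$.

1. Both $-x$ and $h$ are within $u$ of every $\lambda_k$. Lemma 2(c) gives $\bar z_k\ge3h/4$ for $k\ge n$. By (15), $\lambda_k\ge h/2$ for $k\ge Cn$.
2. From then on, $(1+\epsilon)h\le a$ is also within $u$ of $\lambda_k$. After $n$ more iterations, Lemma 2(c) gives $\bar z_k\ge(1+\epsilon/2)h$. By (15), $\lambda_k\ge h$ for $k\ge C'n$.

Hence $\lambda_t<h$ forces $t\le Ce^{(h+C)^2/2}$. This proves (14), with the range $h<h_0$ covered by $\lambda_t\ge-C_1$ after enlarging $C_4$.

**Stranded Mass** Let $x_1=C_4+2L+v$, where $v\ge1$ is a constant. Suppose $k\le t^*$ and $k+1\le e^{(1-\epsilon)^2a^2/2}$. For $z\le-x_1$, (2) and (14) give
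$$\alpha_{\lambda_k}(z)\le Ce^{-v^2/2}\,\frac{e^{-\sqrt{2\log(k+1)}}}{k+1}.$$
The right side is summable over all $k\ge0$. Choose $v$ so that its sum is at most $1/2$. At least half of the initial mass below $-x_1$ then stays put, so
$$F_t(1)\ge f:=\tfrac12\Phi(-x_1)\qquad\text{for }t\le\min\{t^*,e^{(1-\epsilon)^2a^2/2}\}.$$
The constant $f$ does not depend on $a$ or $N$.

**Conclusion** The first bound in (12) gives $\lambda_t\le C\sqrt{\log(t+2)}$. For $t\le e^{cA^2}$ with $c$ small, this is at most $A/4$, so neither $\tau$ nor $H$ has occurred. Together with (14), this proves (i).

If $N\ge a^9$, then $t^*=T\ge\lceil e^D\rceil$. For large $a$, we have $(1-\epsilon)^2a^2/2\ge(1-\varepsilon)D$. The second bound in (12) gives $\lambda^*-\lambda_t\ge fa/2$ for all $t\le e^{(1-\varepsilon)D}$.

At $t=\lceil e^D\rceil$, (11) and (14) give $|\lambda_t-\lambda^*|\le\epsilon a+C$. This proves (ii). □

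### A.6 PROOF OF THEOREM 3

Translate the mode to $0$, so that $\lambda_0=-a$ and $\lambda^*=O(1)$. Put $R=\sqrt{\log\min\{a,N\}}$.

**One Iteration** Start from parameter $\lambda$ and state $z$, and call the next states $z_1,\dots,z_N$. Let $I_1,I_2,\dots$ be the independent intervals of Lemma 1, and let $I_j^*$ be the largest of the first $j$.

Conditional on all the intervals,
$$z_j=z\ \text{ if }z\notin I_j^*,\qquad z_j\sim\pi(\cdot\mid I_j^*)\ \text{ otherwise}.\tag{16}$$
This follows by induction, since resampling within a subinterval preserves $\pi(\cdot\mid I_j^*)$.

Let $\nu$ be the first index with $I_\nu\supseteq[\lambda-R,\lambda+R]$. By (2) and (7),
$$\mathbb E\nu/N\le Ce^{R^2/2}/N\le Ce^{-R^2/2}.$$

**A Drift Inequality** Let $\Psi=|z|+|z-\lambda|$, and let $\Psi'$ be its value after the iteration. We claim that
$$\mathbb E[\Psi'\mid I_1,I_2,\dots]\le\Psi-\gamma\min\{\Psi,R\}(1-\nu/N)^++3/c_0.\tag{17}$$

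If $z\notin I_N^*$, the chain never moves and $\Psi'=\Psi-\gamma|z-\lambda|$. When $\nu\le N$, we also have $|z-\lambda|>R$. Thus (17) holds in this case.

Otherwise, let $\zeta$ be the point of the closure of $I_N^*$ nearest to $0$. Every $y\in I_N^*$ satisfies $|\zeta|+|\zeta-y|=|y|$. Taking $y=z$ shows that $|\zeta|+|\zeta-\lambda|\le\Psi$. The triangle inequality now gives
$$\Psi'\le2|z_N-\zeta|+(1-\gamma)\Psi+\frac\gamma N\sum_{j=1}^N|z_j|.$$
By (5) and (16), the first term has conditional mean at most $2/c_0$. Each $|z_j|$ has conditional mean at most $|z|+1/c_0\le\Psi+1/c_0$.

For $j\ge\nu$, this improves to $(\Psi-R)^++1/c_0$. Indeed, if $z\notin I_j^*$, then $|z_j|=\Psi-|z-\lambda|\le\Psi-R$. If $z\in I_j^*$, then (5) applies, and $I_j^*$ comes within $(|\lambda|-R)^+\le(\Psi-R)^+$ of $0$. This proves (17).

For large $R$, we have $\mathbb E(1-\nu/N)^+\ge1/2$. Sum (17) over $n\ge a$ iterations and use $\mathbb E\Psi_0\le a+2$. This yields
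$$\frac1n\sum_{t<n}\mathbb P(\Psi_t\ge R/2)\le\frac CR.\tag{18}$$

**Accuracy Near the Optimum** Suppose an iteration starts with $|\lambda|,|z|\le R/2$. Then $I_\nu=I_\nu^*\supseteq[-R/2,R/2]$. Given $\nu$, the law of $z_\nu$ is therefore at most $2\pi$, and the later transitions use fresh randomness.

For a stationary IMH chain $(\tilde z_j)$, (16) gives
$$\operatorname{Cov}(\tilde z_0,\tilde z_j)=\mathbb E\left[\int_{(I_j^*)^c}(y-\lambda^*)^2\,\pi(dy)+\frac{\big(\int_{I_j^*}(y-\lambda^*)\,\pi(dy)\big)^2}{\pi(I_j^*)}\right]\le C\,\mathbb P(\nu>j)+Ce^{-cR}.$$
Here we used the exponential tails of $\pi$ when $\nu\le j$, and Cauchy-Schwarz otherwise. A sum of at most $N$ consecutive centered stationary states thus has second moment at most $CN\,\mathbb E\nu+CN^2e^{-cR}$.

Splitting the actual average at $\nu$, we obtain
$$\mathbb E|\bar z-\lambda^*|\le CR\,\frac{\mathbb E\nu}N+C\Big(\frac{\mathbb E\nu}N+e^{-cR}\Big)^{1/2}\le Ce^{-cR}.$$
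Also,
$$\mathbb P(|z_N|>R/2)\le\mathbb P(\nu>N)+2\pi(|y|>R/2)\le Ce^{-cR}.$$

Let $d=\sqrt{\varepsilon/2}$. Except with probability $Ce^{-cR}$, the iteration has $|\bar z-\lambda^*|\le d$ and again ends with $|\lambda|,|z|\le R/2$. After $k=\lceil\gamma^{-1}\log(R/d)\rceil$ such iterations,
$$|\lambda-\lambda^*|\le(1-\gamma)^kR+d\le2d,$$
so $\mathcal E(\lambda)\le\varepsilon$.

Since $\Psi_t<R/2$ implies that the parameter and the state both lie in $[-R/2,R/2]$,
$$\mathbb P\big(\mathcal E(\lambda_{t+k})>\varepsilon\big)\le\mathbb P(\Psi_t\ge R/2)+Cke^{-cR}.$$
By (18), the average in Theorem 3 is at most $k/a+C/R+Cke^{-cR}$ for every $n\ge a$. This tends to zero as $\min\{a,N\}\to\infty$. □
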